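# The constant rank quadratic 0-1 programming problem with an integer matrix is pseudo-polynomial in its local curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $\langle x,Ax\rangle+\langle c,x\rangle$ over $\{0,1\}^n$ for a symmetric matrix $A$ of constant rank. This problem is NP-hard. We show that for an integer matrix it can be solved in time polynomial in the input length and the largest positive diagonal entry, however large the other entries are.

More generally, for every fixed $k$ the diagonal can be replaced by the *local curvature*: the least $D\ge0$ such that any $k$ coordinates support a nonzero $\{0,\pm1\}$-vector $v$ with $\langle v,Av\rangle\le D$. For rational matrices we obtain additive error $\varepsilon$ in time polynomial in the input length and $D/\varepsilon$. Under the Exponential Time Hypothesis, no superpolynomial bound on $D$ suffices for polynomial solvability.

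The proof covers all nearly optimal solutions by polynomially many faces of the cube on which dynamic programming is efficient. As a consequence, every instance of constant rank becomes polynomially solvable with high probability after an inverse-polynomial random relative change of its positive diagonal entries. For constant rank and polynomially bounded curvature, we also approximate the partition function in randomized polynomial time.

**Keywords:** quadratic 0-1 programming, constant rank matrix, indefinite matrix, pseudo-polynomial algorithm, smoothed analysis.

## 1 Introduction

**Problem statement.** Given a rational symmetric $n\times n$ matrix $A=(a_{ij})$ and a rational vector $c$, the unconstrained quadratic 0-1 programming problem, QP01, asks for

$$f^*=\min_{x\in\{0,1\}^n}f(x),\qquad f(x)=\langle x,Ax\rangle+\langle c,x\rangle. \tag{1}$$

Following Çela, Klinz and Meyer [5], we write CR-QP01 for the case in which $A$ has rank at most a constant $r$. The identity $x_i^2=x_i$ allows the diagonal to be moved into $c$, but this usually destroys the bound on the rank.

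The CR-QP01 is NP-hard for $r=1$, and it is easy when all numbers are small integers. We ask which of the numbers have to be small.

**Related results.** Classical tractable cases of the QP01 restrict the graph of nonzero entries, for example to bounded treewidth [7], or require nonpositive off-diagonal entries [15]. For constant rank there are three lines of work.

- *Sign conditions.* Allemand, Fukuda, Liebling and Steiner [1] solve the negative semidefinite case without linear term. Çela, Klinz and Meyer [5] solve two classes, C1 and C2, in which $\langle v,Av\rangle<0$ for a sufficiently rich family of sparse $\{0,\pm1\}$-vectors. They ask which other families suffice. Ben-Ameur and Neto [4] treat the $\pm1$ formulation with $O(\log n)$ positive diagonal entries. These algorithms allow arbitrarily large numbers and list polynomially many candidate solutions.

- *Small numbers.* A pseudo-polynomial algorithm is given in [5]. Dadush, Léonard, Rohwedder and Verschae [8] handle the more general objective $g(Wx)+\langle c,x\rangle$. Both require the nonlinear part to depend on a few linear forms with small integer coefficients.

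- *Relaxation and rounding.* Hladík, Černý and Rada [9] solve the continuous relaxation in polynomial time. It has an optimal solution with at most $r$ fractional components, so independent rounding loses at most $\frac r4\max_i\max\{a_{ii},0\}$ in expectation. Related bounds for convex least squares appear in [16]. This argument does not make the error arbitrarily small.

**Our results.** A *move* is a nonzero vector in $\{0,\pm1\}^n$. The *$k$-th local curvature* $\kappa_k(A)$ is the least $D\ge0$ such that every set of $k$ indices contains the support of a move $v$ with $\langle v,Av\rangle\le D$. Thus

$$\kappa_1(A)=\max\{0,a_{11},\dots,a_{nn}\}\ \ge\ \kappa_2(A)\ \ge\ \kappa_3(A)\ \ge\ \cdots.$$

Let $L$ denote the encoding length of the input, including any tolerances. For fixed $r$ and $k$ we prove the following.

**(R1)** If $A$ is an integer matrix, the CR-QP01 can be solved exactly in time polynomial in $L$ and $\kappa_k(A)$. For rational $A$, additive error $\varepsilon$ can be achieved in time polynomial in $L$ and $\kappa_k(A)/\varepsilon$ (Theorem 1).

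**(R2)** For every instance of the CR-QP01, in time polynomial in $L$ and $1/\varepsilon$, we can find a point which is exactly optimal after each positive diagonal entry is multiplied by a suitable factor $1\pm\varepsilon$. A random perturbation of this size also makes the instance tractable with high probability (Theorems 3 and 4).

**(R3)** The sum $\sum_xe^{-f(x)}$ can be approximated within a factor $e^{\varepsilon}$, and the corresponding distribution can be approximately sampled, in randomized time polynomial in $L$, $\kappa_k(A)$ and $1/\varepsilon$ (Theorem 5).

To our knowledge, (R1) is new already for $k=1$. The diagonal of a positive semidefinite matrix bounds all its entries, but that of an indefinite matrix does not, as $a_{ij}=1-(s_i-s_j)^2$ shows. Direct dynamic programming may then need exponentially many states. Enumerating local minima fails as well, since there may be exponentially many of them.

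For the question in [5], (R1) shows that a family of moves suffices whenever every $k$ indices contain the support of one of its members. For integer matrices, the sign condition on these moves can be replaced by any polynomial upper bound.

We take from [1, 5] the idea of enumerating sign patterns of gradients in a space of fixed dimension. Guessing such a pattern before dynamic programming is also used in [8]. The new ingredient is Theorem 2, which shows that near optimality eliminates the large interactions.

**Organization of the paper.** Section 2 shows that the hypotheses of (R1) are needed. Section 3 describes the algorithm, and Section 4 proves it correct. Section 5 derives further consequences. Section 6 compares the result with earlier algorithms, and Section 7 concludes.

## 2 Complexity aspects of the local curvature

We first record the limits of a result such as (R1). ETH stands for the Exponential Time Hypothesis.

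**Proposition 1** *Consider the QP01 with integer data.*

*(a) Without a bound on the rank, it is NP-hard even if $\kappa_1(A)=0$.*

*(b) Assume ETH and let $\log D(n)/\log n\to\infty$. The instances of rank one with $\kappa_1(A)\le D(n)$ cannot be solved in polynomial time.*

*(c) Assume ETH and let $k(n)/\log n\to\infty$. The instances of rank one with $\kappa_{k(n)}(A)=0$ cannot be solved in polynomial time.*

**Proof.** The maximum cut problem is a QP01 whose matrix is an adjacency matrix. This proves (a).

Under ETH there are constants $\gamma,\delta_0>0$ such that SUBSET SUM with $m$ numbers $s_i\le2^{\gamma m}$ cannot be solved in $O(2^{\delta_0m})$ time. This follows from the sparsification lemma [10] and the standard reduction from 3-SAT. As in [5], an instance with target $T$ is encoded by the objective $(\sum_is_ix_i-T)^2$.

Fix $\delta>0$ and add variables with $s_i=0$ until $n=\lceil2^{\delta m}\rceil$. For large $m$ we have $\kappa_1(A)\le n^{2\gamma/\delta}\le D(n)$. We also have $k(n)>m$, so any $k(n)$ rows include a zero row and $\kappa_{k(n)}(A)=0$. A polynomial algorithm for either class would therefore solve SUBSET SUM in $2^{O(\delta m)}\operatorname{poly}(m)$ time. This is a contradiction for small $\delta$. ∎

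Since $\kappa_k\le\kappa_1$, part (b) applies to every $k$. Moreover, every rational instance can be scaled so that $\kappa_1(A)\le1$. Unless P = NP, the exact statement in (R1) therefore needs integrality, and the dependence on $1/\varepsilon$ cannot be made polylogarithmic.

## 3 General algorithmic framework

Throughout Sections 3 and 4, $A$ has rank at most $r$, and $D\ge\kappa_k(A)$ is a given rational number. We assume $n\ge2$ and $1\le k,r\le n$. Instances with fewer than $k$ variables are solved by enumeration.

### 3.1 Moves and nearly optimal solutions

Write $[v,w]=\langle v,Aw\rangle$ and $g(y)=2Ay+c$. For all $y,v\in\mathbb R^n$,

$$f(y+v)=f(y)+\langle g(y),v\rangle+[v,v]. \tag{2}$$

For each set $S$ of $k$ indices, fix a move $v_S$ supported in $S$ with $[v_S,v_S]\le D$. The vectors $\pm v_S$ are called *edges*. There are at most $2n^k$ of them, and they can be found by enumeration.

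A move $v$ is *available* at $y\in\{0,1\}^n$ if $y+v\in\{0,1\}^n$. In that case $f(y+v)\ge f^*$. Hence (2) gives, for every edge $v$ available at $y$,

$$f(y)\le f^*+\Delta\quad\Longrightarrow\quad\langle g(y),v\rangle\ge-\Delta-D. \tag{3}$$

We repeatedly use a classical fact which goes back to Auerbach. The basis it provides is called a barycentric spanner in [2].

**Lemma 1** *Let $K$ be a compact set of vectors spanning a space of dimension $m$. There is a basis $b^1,\dots,b^m\in K$ of this space in which every element of $K$ has all coefficients in $[-1,1]$.*

**Proof.** Choose $m$ elements of $K$ whose determinant, computed in the span of $K$, has the largest absolute value. Apply Cramer's rule. For $m=0$ the basis is empty. ∎

### 3.2 A generic algorithm

A *face* is a subset of $\{0,1\}^n$ obtained by fixing some variables. The other indices are *free*. Put

$$E=88r^3n^2D.$$

A *frame* $(B,b)$ consists of a set $B$ of fewer than $k$ indices and a list $b=(b^1,\dots,b^m)$ of $m\le r$ edges, such that $Ab^1,\dots,Ab^m$ are linearly independent and

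$$|[b^j,b^l]|\le E\qquad\text{for all }j,l.$$

The frame *covers* an index $i\notin B$ if there is an edge $v^i$ with

$$v^i_i=1,\qquad \operatorname{supp}v^i\subseteq B\cup\{i\},\qquad Av^i=\sum_{j=1}^m\lambda^i_jAb^j\ \text{ for some }\lambda^i\in[-1,1]^m. \tag{4}$$

A face is *flat* if one frame covers all its free indices. For $k=1$ we have $B=\emptyset$, and $v^i$ is the unit vector $e^i$. On a flat face we then have $|a_{ij}|\le r^2E$ for all free $i,j$.

Every vector $h\in c+\operatorname{im}A$ defines an *orientation* $(w_S)_S$ by

$$w_S=\begin{cases}v_S&\text{if }\langle h,v_S\rangle\le0,\\-v_S&\text{otherwise.}\end{cases}$$

In particular $\langle h,w_S\rangle\le0$. Given an orientation and an index set $J$, let $Y(J)$ consist of those points of $\{0,1\}^J$ at which no $w_S$ with $S\subseteq J$ is available.

**Generic algorithm $\mathcal A$**

1. Compute the edges and all orientations.
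2. Consider every orientation, every index set $R$ with $|R|\le7k^2r$, and every frame $(B,b)$ with $B\subseteq R$. Let $G$ be the set of covered indices outside $R$, and let $J$ be the complement of $G\cup R$. List all faces with free set $G$ whose fixed values are arbitrary on $R$ and belong to $Y(J)$ on $J$.
3. Minimize $f$ to the required accuracy on each listed face, and return the best point.

All listed faces are flat.

### 3.3 Construction of the faces

**Lemma 2** *Steps 1 and 2 produce $n^{O(k^2r)}$ faces in $n^{O(k^2r)}\operatorname{poly}(L)$ time.*

**Proof.** An orientation records which of at most $n^k$ affine functions are nonpositive at a point of a space of dimension at most $r$. After subtracting a sufficiently small positive number from each function, every such pattern occurs on an open cell of a hyperplane arrangement. Hence there are at most $(n^k+1)^r$ orientations. They can be listed by introducing the functions one at a time and testing both extensions of each pattern by linear programming.

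For every $k$-set $S\subseteq J$, some 0-1 pattern on $S$ makes $w_S$ available. This pattern does not occur in $Y(J)$. By the Sauer–Shelah lemma [17, 18], a family of 0-1 vectors which misses a pattern on every $k$-set has at most $\sum_{j<k}\binom nj$ members. Thus $|Y(J)|\le(n+1)^{k-1}$.

The restriction of a member of $Y(J)$ to $J'\subseteq J$ belongs to $Y(J')$. We can therefore build $Y(J)$ one index at a time, and all intermediate lists obey the same bound.

Finally, there are $n^{O(kr)}$ frames and $n^{O(k^2r)}$ choices of $R$ with values on $R$. Condition (4) is tested by solving linear equations. ∎

### 3.4 Dynamic programming on a flat face

**Lemma 3** *Given a flat face with its frame and a rational $\delta>0$, one can construct an acyclic network whose source-sink paths correspond bijectively to the points $z$ of the face. The length of the path of $z$ differs from $f(z)$ by at most $\delta$. The construction takes*

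$$n^{O(k+r)}(1+D/\delta)^r\operatorname{poly}(L)$$

*time. If $D=0$, or if $A$ is an integer matrix and $\delta<1/2$, the lengths can be made exactly $f(z)$.*

**Proof.** Let $G$ be the free set, and let $z^0$ be the point of the face which vanishes on $G$. Choose $v^i$ and $\lambda^i$ as in (4). Define

$$t(z)=\sum_{i\in G}z_i(e^i-v^i),\qquad\lambda(z)=\sum_{i\in G}z_i\lambda^i,\qquad Q(\lambda)=\sum_{j,l}\lambda_j\lambda_l[b^j,b^l].$$

The vector $t(z)$ is supported in $B$ and has integer entries in $[-n,n]$. We have $z=z^0+t(z)+V$, where $V=\sum_{i\in G}z_iv^i$. By (4) and the symmetry of $A$, $[V,V]=Q(\lambda(z))$. If $t(z)=t$, then (2) yields

$$f(z)=f(z^0+t)+\sum_{i\in G}z_i\langle g(z^0+t),v^i\rangle+Q(\lambda(z)). \tag{5}$$

For fixed $t$, all large numbers are thus confined to the constant and linear terms.

Let $M=\max\{1,\lceil2r^2n^2E/\delta\rceil\}$. Round each component of $\lambda^i$ down to a multiple of $1/M$, obtaining $\mu^i\in[-1,1]^m$. Put $\mu(z)=\sum_{i\in G}z_i\mu^i$. For $\lambda=\lambda(z)$ and $\mu=\mu(z)$,

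$$|Q(\lambda)-Q(\mu)|=\Big|\sum_{j,l}(\lambda_j-\mu_j)(\lambda_l+\mu_l)[b^j,b^l]\Big|\le r^2\cdot\frac nM\cdot2nE\le\delta. \tag{6}$$

For each $t\in\{-n,\dots,n\}^B$, build a layered network which decides the free variables in turn. A node records the current partial sums of $t(z)$ and $\mu(z)$. The arc for $z_i=0$ has length zero, and the arc for $z_i=1$ has length $\langle g(z^0+t),v^i\rangle$.

Join a common source to the initial node by an arc of length $f(z^0+t)$. Join each final node $(t,\mu)$ whose first component is the prescribed $t$ to a common sink, by an arc of length $Q(\mu)$.

Each point of the face has exactly one source-sink path, and (5) and (6) give the error bound. There are $O\big(n(2n+1)^{2k}(2nM+1)^r\big)$ nodes and arcs.

If $D=0$, then $Q=0$ and there is no error. If $A$ is an integer matrix, then $Q(\lambda(z))=[V,V]$ is an integer. For $\delta<1/2$, rounding the lengths of the sink arcs to the nearest integer removes the error. ∎

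## 4 A polynomial time algorithm for small local curvature

This section proves our main result.

**Theorem 1** *Let $A$ be a rational symmetric matrix of rank at most $r$, let $c$ be rational, and put $\kappa=\kappa_k(A)$.*

*(a) For every rational $\varepsilon>0$, a point $x\in\{0,1\}^n$ with $f(x)\le f^*+\varepsilon$ can be found in time*

$$n^{O(k^2r)}(1+\kappa/\varepsilon)^r\operatorname{poly}(L).$$

*(b) If $A$ is an integer matrix or $\kappa=0$, an optimal solution can be found in time $n^{O(k^2r)}(1+\kappa)^r\operatorname{poly}(L)$.*

It rests on the following structural statement.

**Theorem 2** *Let $A$ have rank at most $r$ and let $D\ge\kappa_k(A)$. Every $x\in\{0,1\}^n$ with $f(x)\le f^*+D$ lies in one of the $n^{O(k^2r)}$ flat faces listed by algorithm $\mathcal A$.*

We fix such a point $x$ in Sections 4.1–4.3. The choices made there may depend on $x$, since the algorithm tries all possible outcomes.

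### 4.1 Choice of the orientation

It is natural to orient the edges by $g(x)$. However, two available descending edges can then have a huge positive interaction. We avoid this by evaluating the gradient at a different, generally fractional, point.

**Lemma 4** *There are a vector $h\in c+\operatorname{im}A$ and a set $R_0$ of at most $kr$ indices with the following property. Let $W$ be the set of edges $w$ which are available at $x$, have support disjoint from $R_0$, and satisfy $\langle h,w\rangle\le0$. Then*

$$\langle g(x),w\rangle\le3D\quad\text{and}\quad|[w,w']|\le7r^2D\qquad\text{for all }w,w'\in W.$$

**Proof.** Let $W_0$ be the set of edges $w$ available at $x$ with $\langle g(x),w\rangle\le3D$. Apply Lemma 1 to $\{Aw:w\in W_0\}$, obtaining a basis $Aw^1,\dots,Aw^m$ with $w^j\in W_0$ and $m\le r$. Let $R_0$ be the union of the supports of the $w^j$. With $\theta=1-m/(3r)\in[2/3,1]$, set

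$$h=g\Big(x+\frac1{3r}\sum_jw^j\Big)=\theta g(x)+\frac1{3r}\sum_jg(x+w^j).$$

By (2), $f(x+w^j)\le f^*+5D$ for every $j$.

Let $w\in W$. Put $\beta_0=\langle g(x),w\rangle$ and $\beta_j=\langle g(x+w^j),w\rangle$. Since $w$ avoids $R_0$, it is available at every $x+w^j$. Thus (3) and the definition of $W$ give

$$\beta_0\ge-2D,\qquad\beta_j\ge-6D\quad(1\le j\le m),\qquad\theta\beta_0+\frac1{3r}\sum_{j=1}^m\beta_j\le0.$$

It follows that $\theta\beta_0\le2D$. Hence $\beta_0\le3D$, which proves $W\subseteq W_0$.

The same inequalities give $\beta_j/(3r)\le4D$. Therefore

$$-9D\le\beta_j-\beta_0=2[w^j,w]\le(12r+2)D,$$

and so $|[w^j,w]|\le7rD$.

Finally, any $w'\in W\subseteq W_0$ satisfies $Aw'=\sum_j\lambda_jAw^j$ with $|\lambda_j|\le1$. Consequently $|[w',w]|\le7r^2D$. ∎

Choose a maximal family $p^1,\dots,p^N\in W$ with pairwise disjoint supports. We call its members, and also their supports, *blocks*. For $\sigma\in\{0,1\}^N$, the point

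$$x^\sigma=x+\sum_{t=1}^N\sigma_tp^t$$

is binary. By (2) and Lemma 4,

$$f(x^\sigma)\le f^*+D+3nD+7r^2n^2D\le f^*+\Delta,\qquad\text{where }\Delta=11r^2n^2D. \tag{7}$$

### 4.2 Edges transversal to the blocks

The blocks interact weakly, but individual variables inside them may still interact strongly. We use the $2^N$ nearly optimal points in (7) to control the edges which run across blocks.

First we set aside a few blocks. The vectors $([p^t,v])_{t=1}^N$ with $v\in\mathbb R^n$ form a subspace $\mathcal U\subseteq\mathbb R^N$ of dimension at most $r$. Apply Lemma 1 to its $\ell_1$ unit ball, obtaining $u^1,\dots,u^m$. Put $\omega_t=\sum_j|u^j_t|$. Then

$$\sum_t\omega_t\le r,\qquad|u_t|\le\omega_t\|u\|_1\quad\text{for all }u\in\mathcal U. \tag{8}$$

Such weights are familiar from sampling methods for $\ell_1$ regression [6]. Call block $t$ *light* if $\omega_t\le1/(3k)$. At most $3kr$ blocks are not light.

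An edge $v$ is *transversal* if its support lies in the union of the light blocks and meets each block in at most one index. Let $T(v)$ be the set of blocks it meets, so that $1\le|T(v)|\le k$.

Each coordinate of $x^\sigma$ in the support of a transversal edge is controlled by a different $\sigma_t$. Hence either of $v$ and $-v$ can be made available at $x^\sigma$ by changing $\sigma$ only on $T(v)$.

**Lemma 5** *Let $v$ and $v'$ be transversal edges.*

*(i) For every $\sigma$, $|\langle g(x^\sigma),v\rangle|\le6\Delta$.*

*(ii) If $T(v)\cap T(v')=\emptyset$, then $|[v,v']|\le8\Delta$.*

**Proof.** Put $u_t=[p^t,v]$ and

$$\ell(\sigma)=\langle g(x^\sigma),v\rangle=\langle g(x),v\rangle+2\sum_t\sigma_tu_t.$$

Let $\ell_{\min}$ and $\ell_{\max}$ be the extreme values of $\ell$. Their difference is $s=2\|u\|_1$. By (8), changing $\sigma$ only on $T(v)$ changes $\ell$ by at most

$$2\sum_{t\in T(v)}|u_t|\le\frac s3.$$

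Start at a minimizer of $\ell$ and change it on $T(v)$ so that $v$ becomes available. By (3) and (7), the new value of $\ell$ is at least $-\Delta-D\ge-2\Delta$. Thus $\ell_{\min}\ge-2\Delta-s/3$.

Starting at a maximizer and making $-v$ available gives $\ell_{\max}\le2\Delta+s/3$. Subtraction yields $s\le12\Delta$. Substituting this into the two bounds proves (i).

For (ii), we may negate $v'$ and assume $[v,v']\le0$. Since $T(v)$ and $T(v')$ are disjoint, there is a $\sigma$ for which $x^\sigma+v+v'$ is binary. By (2), (7) and (i),

$$f^*\le f(x^\sigma+v+v')\le f^*+\Delta+12\Delta+2D+2[v,v'].$$

Hence $|[v,v']|\le15\Delta/2$. ∎

The rank bound now removes the disjointness assumption.

**Lemma 6** *One can discard at most $5kr$ blocks, including all that are not light, so that*

$$|[v,v']|\le8r\Delta=E$$

*for all transversal edges $v,v'$ which meet no discarded block. The case $v=v'$ is included.*

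**Proof.** Call a pair $(v,v')$ of transversal edges *bad* if $|[v,v']|>8r\Delta$. Choose a maximal family of bad pairs $(y^j,z^j)$ for which the sets $T(y^j)\cup T(z^j)$ are pairwise disjoint.

Suppose that it has at least $r+1$ members, and consider the matrix $([y^i,z^j])_{i,j=1}^{r+1}$. Its diagonal entries exceed $8r\Delta$ in absolute value. By Lemma 5, its other entries have absolute value at most $8\Delta$. It is strictly diagonally dominant and hence nonsingular. But it factors through $A$, so its rank is at most $r$, a contradiction.

The family therefore meets at most $2kr$ blocks. Discard these and the blocks which are not light. By maximality, no bad pair remains. ∎

### 4.3 Construction of the face

**Proof of Theorem 2.** Consider the blocks which remain after Lemma 6. Choose an inclusion-maximal set $B$ of their indices which has at most one index from each block and contains the support of no edge. Every $k$-set contains the support of an edge, so $|B|<k$.

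Discard also the blocks meeting $B$. Let $R$ be the union of $R_0$ and all discarded blocks. Then $B\subseteq R$ and

$$|R|\le kr+k(5kr+k)\le7k^2r.$$

Let $G_0$ be the union of the remaining blocks. It is disjoint from $R$.

For $i\in G_0$, maximality of $B$ gives an edge $v^i$ supported in $B\cup\{i\}$. Its support contains $i$, and after a change of sign $v^i_i=1$. This edge is transversal and meets no block discarded in Lemma 6. Thus

$$|[v^i,v^j]|\le E\qquad\text{for all }i,j\in G_0.$$

Apply Lemma 1 to $\{Av^i:i\in G_0\}$, and let $b$ list the edges which give the basis. Then $(B,b)$ is a frame covering every index of $G_0$.

Consider Step 2 of algorithm $\mathcal A$ for this frame, this set $R$, and the orientation defined by the vector $h$ of Lemma 4. We have $G_0\subseteq G$. Hence $J$ is disjoint from $R_0$ and from every block.

Suppose that some $w_S$ with $S\subseteq J$ were available at $x$. Since $\langle h,w_S\rangle\le0$, it would belong to $W$. Its support would avoid all blocks, contradicting the maximality of the family of blocks.

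The restriction of $x$ to $J$ therefore lies in $Y(J)$. The algorithm lists the face with free set $G$ which agrees with $x$ on $R\cup J$. ∎

**Proof of Theorem 1.** Compute $\kappa$ by enumeration and run algorithm $\mathcal A$ with $D=\kappa$. By Theorem 2, a listed face contains an optimal solution. Perform Step 3 by computing shortest paths in the networks of Lemma 3.

For (a), take $\delta=\varepsilon/2$. A shortest path then gives a point within $2\delta$ of the optimum on its face. For (b), take $\delta=1/3$ and use the exact lengths. The time bounds follow from Lemmas 2 and 3. ∎

## 5 Consequences

### 5.1 Arbitrary matrices of constant rank

Theorem 1 can be applied successively at the scale of each diagonal entry. This gives results with no assumption on the curvature. Put $\alpha_i=\max\{a_{ii},0\}$ and number the variables so that $\alpha_1\ge\dots\ge\alpha_n$. After fixing $x_1,\dots,x_{j-1}$, we are left with an instance of rank at most $r$ whose first local curvature is $\alpha_j$.

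The first guarantee is in the spirit of the certified algorithms of Makarychev and Makarychev [13].

**Theorem 3** *Let $A$ have rank at most $r$, and let $0<\varepsilon\le1$. In $n^{O(r)}\varepsilon^{-r}\operatorname{poly}(L)$ time one can find $x\in\{0,1\}^n$ such that*

$$f(x)\le f(z)+\varepsilon\max\{\alpha_i:z_i\ne x_i\}\qquad\text{for all binary }z\ne x. \tag{9}$$

*In particular, $x$ is exactly optimal after each $a_{ii}$ is replaced by $a_{ii}+\varepsilon(1-2x_i)\alpha_i$.*

**Proof.** Fix the variables in order. In step $j$, solve the remaining instance by Theorem 1 with $k=1$ and tolerance $\varepsilon\alpha_j/n$, or exactly if $\alpha_j=0$. Keep only the value of $x_j$.

Let $F_j$ be the optimal value after $j$ variables have been fixed. Then $F_j\le F_{j-1}+\varepsilon\alpha_j/n$. If $z$ first differs from $x$ at index $i$, then $F_{i-1}\le f(z)$. Therefore

$$f(x)=F_n\le F_{i-1}+\frac\varepsilon n\sum_{j\ge i}\alpha_j\le f(z)+\varepsilon\alpha_i.$$

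This is (9). The stated change of the diagonal increases $f(z)-f(x)$ by $\varepsilon\sum_{i:z_i\ne x_i}\alpha_i$, and so makes it nonnegative. ∎

On the cube, changing $a_{ii}$ is equivalent to changing $c_i$ by the same amount. We state the random version in terms of $c$, so that the rank is preserved. The proof uses the isolation argument of [14] together with adaptive precision, as in Beier and Vöcking [3]. The noise on a variable is proportional only to its own diagonal entry.

**Theorem 4** *Let $A$ have rank at most $r$, let $\bar c$ be rational, and let $\rho,\delta\in(0,1]$ be rational. For an integer $N\ge2n/\delta$, set*

$$c_i=\bar c_i+\rho\alpha_i\xi_i,$$

*where the $\xi_i$ are independent and uniform on $\{0,1/N,\dots,(N-1)/N\}$. There is an algorithm which always solves the instance $(A,c)$ exactly and, with probability at least $1-\delta$, takes $n^{O(r)}(\rho\delta)^{-r}\operatorname{poly}(L)$ time.*

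**Proof.** Let $q$ be the least common denominator of the entries of $A$ and $c$. We fix the variables in order, keeping the fixed values extendable to an optimal solution. When $\alpha_j=0$, Theorem 1(b) finishes the computation.

Otherwise, for $\eta=\alpha_j,\alpha_j/2,\dots$, solve the subproblems $x_j=0$ and $x_j=1$ with tolerance $\eta$. Let the resulting values be $\phi_0$ and $\phi_1$. Stop when $|\phi_0-\phi_1|>\eta$ or $\eta<1/q$, and choose a side with the smaller value. In the first case this side has the smaller optimum. In the second case both values are exact. The algorithm is thus always correct, and it halves $\eta$ only polynomially often.

Let $\gamma_j$ be the absolute difference between the minima of $f$ on the two facets $x_j=0$ and $x_j=1$ of the whole cube. One of our subproblems has optimum $f^*$, and the other has optimum at least $f^*+\gamma_j$. The loop therefore stops once $2\eta<\gamma_j$.

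Put $\varepsilon=\rho\delta/(4n)$. If $\gamma_j\ge\varepsilon\alpha_j$ for all $j$, then step $j$ uses no tolerance below $\varepsilon\alpha_j/4$. Theorem 1 then gives the claimed time bound.

For fixed values of the other coefficients, $\gamma_j=|c_j-\tau_j|$, where $\tau_j$ does not depend on $c_j$. For $\alpha_j>0$ we obtain

$$\Pr(\gamma_j<\varepsilon\alpha_j)\le\frac{2\varepsilon}\rho+\frac1N\le\frac\delta n.$$

A union bound completes the proof. ∎

### 5.2 Polynomial interactions and side constraints

**Corollary 1** *Fix a symmetric integer polynomial $K(s,t)$, with $s,t\in\mathbb Z^d$, for which $K(s,s)$ is bounded above. The QP01 with $a_{ij}=K(s_i,s_j)$ is polynomially solvable for arbitrary binary-encoded points $s_i\in\mathbb Z^d$ and rational $c$. This includes $K(s,t)=P(s-t)$ for every fixed even integer polynomial $P$.*

**Proof.** The rank is at most the number of monomials of $K$, and $\kappa_1(A)$ is bounded. Apply Theorem 1(b). ∎

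The next result needs $k>1$, because its proof introduces a huge diagonal. It covers cardinality constraints.

**Corollary 2** *Fix integers $r,m,\gamma$. Let $A$ be a symmetric integer matrix of rank at most $r$, let $C\in\{-\gamma,\dots,\gamma\}^{m\times n}$, and let $d\in\mathbb Z^m$. Problem (1) with the constraints $Cx=d$ can be solved in time polynomial in $L$ and*

$$\pi(A)=\max_{i,j}\,(a_{ii}+a_{jj}-2a_{ij}).$$

**Proof.** Add the penalty $K\|Cx-d\|_2^2$, where the integer $K$ exceeds $\sum_{i,j}|a_{ij}|+\sum_i|c_i|$. If the constraints are feasible, every minimizer satisfies them. The new matrix $A+KC^TC$ has rank at most $r+m$.

Among any $k=(2\gamma+1)^m+1$ columns of $C$, two are equal, say columns $i$ and $j$. The penalty does not affect the curvature of the move $e^i-e^j$. Hence $\kappa_k(A+KC^TC)\le\pi(A)$, and Theorem 1(b) applies. ∎

### 5.3 Counting and sampling

Let $Z=\sum_{x\in\{0,1\}^n}e^{-f(x)}$. The distribution $e^{-f(x)}/Z$ is an Ising model. Koehler, Lee and Risteski [12] approximate $Z$ for nearly low rank models. In our sign convention, their time bound is polynomial in $\|A\|$ and exponential in the sum of the positive eigenvalues of $A$. We require exactly constant rank, but permit arbitrarily large eigenvalues of both signs.

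**Theorem 5** *Fix $r$ and $k$, let $A$ have rank at most $r$, and let $0<\varepsilon\le1$. In time polynomial in $L$, $\kappa_k(A)$ and $1/\varepsilon$, a randomized algorithm can estimate $\ln Z$ within $\varepsilon$ with probability at least $3/4$. In the same time one can sample from a distribution within total variation distance $\varepsilon$ of $e^{-f}/Z$.*

**Proof.** Put $\delta=\varepsilon/10$ and $D=\kappa_k(A)+n+1/\delta$. Let $\mathcal F$ be the list of faces from Theorem 2, and let $X$ be their union. The points outside $X$ have total weight at most

$$2^ne^{-f^*-D}\le\delta Z.$$

Put the networks of Lemma 3 in parallel. Their paths correspond to pairs $(F,x)$ with $x\in F\in\mathcal F$, and have lengths $\ell(F,x)$ within $\delta$ of $f(x)$. A backward recursion computes $\Omega=\sum_{F,x}e^{-\ell(F,x)}$. It also lets us draw a path with probability $e^{-\ell(F,x)}/\Omega$.

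We remove multiple counting by the method of Karp, Luby and Madras [11]. Accept $(F,x)$ if $F$ is the first face in the list containing $x$. The acceptance probability $p$ is at least $e^{-2\delta}/|\mathcal F|$. Moreover, $p\Omega$ is within a factor $e^\delta$ of $\sum_{x\in X}e^{-f(x)}$.

By Chebyshev's inequality, $O(|\mathcal F|/\delta^2)$ samples estimate $p$ within a factor $1\pm\delta$ with probability at least $7/8$. This gives $\ln Z$ with error at most $\delta-2\ln(1-\delta)\le4\delta$.

The distribution of an accepted point is pointwise within a factor $e^{2\delta}$ of the target distribution conditioned on $X$. Stopping after $O(|\mathcal F|/\delta)$ trials fails with probability at most $\delta$. The total variation error is therefore at most $5\delta$.

To handle large numbers, perform the recursion on logarithms. The operation $\ln(e^a+e^b)$ is 1-Lipschitz in the maximum norm and can be evaluated to any polynomial number of bits in polynomial time. The accumulated error in $\ln\Omega$, and the total variation error over all trials, can thus be kept below $\delta$. ∎

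## 6 Comparison with earlier algorithms

Consider the matrices

$$a_{ij}=n^4-(s_i-s_j)^2,\qquad s_1,\dots,s_n\in\mathbb Z.$$

They have rank at most three and $\kappa_1(A)=n^4$. Theorem 1 solves all these instances in polynomial time, for every $c$. All diagonal entries are positive, so the conditions of [1, 4] fail.

For a move $v$, put $m_j=\sum_iv_is_i^j$. Then

$$(Av)_i=(n^4m_0-m_2)+2m_1s_i-m_0s_i^2,\qquad[v,v]=n^4m_0^2-2m_0m_2+2m_1^2.$$

Take $n\ge4$ even, with $s_i=i$ for $i\le n/2$ and $s_i=2^i$ for $i>n/2$.

A move supported in the first half has $|m_2|\le n^3/8$, and hence $[v,v]\ge0$. The first half is therefore stable in every hypergraph of negative moves. This excludes class C1 of [5], whose stable sets have logarithmic size. It also excludes C2: an orientation induced by an ordering in which these indices are consecutive has at least $(n/2)!$ linear extensions.

Next suppose that $A=\sum_{\ell=1}^d\lambda_\ell u^\ell(u^\ell)^T$, where the $u^\ell$ are integer vectors with entries of absolute value at most $U$. If two subsets of the second half had equal sums in every $u^\ell$, their difference would be a move with $Av=0$. The formula for $Av$ would force $m_1=0$, which is impossible for distinct powers of two. Thus $(nU+1)^d\ge2^{n/2}$. The bounds of the pseudo-polynomial algorithms in [5, 8] are exponential for every such representation.

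Theorem 1 does not contain all the earlier results. Classes C1 and C2 allow stable sets of slowly growing size, whereas our time bound is polynomial only for fixed $k$. The pseudo-polynomial algorithms allow large multipliers $\lambda_\ell$. On their own classes, the algorithms of [1, 4] are also much faster than ours.

## 7 Conclusions

For integer matrices of constant rank, large entries do not by themselves make the QP01 hard. It suffices that every set of a fixed number of variables supports one move whose curvature is polynomially bounded above. Under ETH, the polynomial bound cannot be relaxed. The reason for tractability is that all nearly optimal solutions lie on polynomially many faces where, after fixing a few integer sums, the large numbers enter only linearly.

The exponent $O(k^2r)$ makes the algorithm impractical, and we have not tried to optimize it. Three questions remain. Can the dependence on $k$ be removed from the exponent of $n$? Can Theorem 5 be derandomized? Does Theorem 2 extend to polynomials of higher degree in a constant number of linear forms?
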